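\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\SO}{\mathcal{SO}(3)}

\begin{document}
\title{A Sharp Spin Threshold for Recovering Useful Thrust from Every Quadrotor Attitude by Lipschitz Static Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadrotor controllers designed on the sphere $\Sp^2$ ignore the heading and leave the yaw rate to a separate loop. We determine what this separation costs when a guarantee is required from every initial attitude. We consider a kinematic attitude model with constant yaw rate $\Omega$ and tilt rate at most $W$, under locally Lipschitz static feedback. Some such feedback gives the thrust axis a positive component along every constant command, from every attitude, if and only if $|\Omega|<\sqrt3\,W$. If the heading is known only modulo $2\pi/n$, with $n\ge2$, the condition becomes $0<|\Omega|<\sqrt{2n+1}\,W/n$. Designs on $\Sp^2$ never succeed. For nonnegative, unsaturated thrust, the same conditions decide whether exponential decay of large position errors can be certified, at all attitudes, by a radially increasing Lyapunov function of quadratic type. When they hold, a smooth law achieves this and also makes hover almost globally asymptotically stable. The obstruction is a periodic orbit, which we obtain from a sharp quantitative form of Seifert's theorem.
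\end{abstract}

\section{Introduction}
The acceleration of a quadrotor depends on its attitude only through the thrust axis. This has led to controllers that regulate the axis on $\Sp^2$ and treat the heading independently \cite{gamagedara,kooijman}. Leomanni et al.\ \cite{source} prove almost global position tracking for a design of this kind. Their composite Lyapunov function yields an explicit exponential rate whenever the position law has one, and their controller accepts any yaw rate. This freedom is of practical value, since some multirotors must spin continuously \cite{mueller}.

The Lyapunov function in \cite{source} is infinite when the thrust axis is opposite to the command, so its bounds are not uniform in the initial attitude. Some exceptional attitudes are unavoidable, because continuous feedback cannot stabilize a rotational equilibrium globally \cite{bhat}. This does not mean that the thrust must remain useless there. The position loop needs much less than attitude convergence: it is enough that the axis acquire, from time to time, a positive component along the command.

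Global results commonly use switching. Hybrid tracking laws are given in \cite{casau,martins}, and \cite{willebeek} obtains global practical tracking through free fall, using a switching condition and unrestricted angular acceleration. For continuous feedback, general obstructions are based on the Euler characteristic \cite{kk} or on homotopy classes of nonvanishing vector fields \cite{kvalheim}. These tests cannot detect a limit on the spin. At a fixed nonzero yaw rate, all closed-loop vector fields are nonvanishing and homotopic to one another, whatever the tilt rate.

In this paper, we ask whether the heading and the yaw rate are still irrelevant when a static law must produce useful thrust from \emph{every} attitude. Both turn out to matter. A locally Lipschitz law that reads the heading modulo $2\pi/n$ needs a tilt rate limit greater than $n/\sqrt{2n+1}$ times the constant yaw rate. This is also sufficient, except that the yaw rate must be nonzero when $n\ge2$ (Theorem~\ref{th1}). The same condition governs position control with a radially increasing Lyapunov certificate of quadratic type (Theorem~\ref{th2}). The designs on $\Sp^2$ correspond to $n\to\infty$.

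The necessity proof builds on Seifert's theorem that vector fields close to the Hopf field have a closed orbit \cite{seifert}, and on Fuller's proof of it \cite{fuller}. The versions known to us, including \cite{savelyev}, concern a sufficiently small neighborhood of the Hopf field. We find the exact angle up to which some closed orbit keeps the thrust axis in a hemisphere. Beyond that angle, we use a $1:(2n+1)$ resonance to remove all such motions.

Section~\ref{sec:2} states the two control problems and Section~\ref{sec:3} solves them. Section~\ref{sec:4} gives numerical values and discusses the scope of the results, and Section~\ref{sec:5} concludes.

\emph{Notation}: We write $\zeta=[0\;0\;1]^\top$ and $s_+=\max\{s,0\}$. The cross product matrix of $\omega\in\R^3$ is $[\omega]_\times$, and we set $\omega_z=\zeta^\top\omega$ and $\omega_\perp=\omega-\omega_z\zeta$. The partial derivative of $V$ with respect to $x$ is the row vector $V_x$. The real inner product on $\mathbb{C}^2$ is $\langle\cdot,\cdot\rangle$.

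\section{Problem Formulation}\label{sec:2}
We use the model of \cite{source}, with an added force disturbance $w$. Let $x=(x_1,x_2)\in\R^6$ collect the position and velocity errors relative to a reference $p_r$, and let $R\in\SO$ map inertial to body coordinates. Then
\begin{equation}\label{model}
\dot x_1=x_2,\qquad \dot x_2=fb-g\zeta-\ddot p_r+w,\qquad \dot R=-[\omega]_\times R,
\end{equation}
where $b=R^\top\zeta$ is the thrust axis and $g>0$. Notice that $\|\dot b\|=\|\omega_\perp\|$. Given constants $\Omega\in\R$ and $W>0$, the inputs are \emph{admissible} if
\begin{equation}\label{adm}
f\ge0,\qquad \omega_z=\Omega,\qquad \|\omega_\perp\|\le W .
\end{equation}

Fix an integer $n\ge1$, and let $S$ be the rotation by $2\pi/n$ about $\zeta$. A feedback is \emph{$n$-symmetric} if replacing $R$ by $SR$ leaves $f$ unchanged and replaces $\omega$ by $S\omega$. Equivalently, $f$ and $\dot b$ depend on the heading only modulo $2\pi/n$. The case $n=1$ imposes no restriction, and $n=4$ describes a controller that treats the four arms alike. A design on $\Sp^2$, such as that of \cite{source}, has this symmetry for every $n$. Any other function is called symmetric if it is unchanged by $R\mapsto SR$.

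From now on, a \emph{law} is a locally Lipschitz, static, time-invariant feedback that is admissible and $n$-symmetric. Our first problem concerns the attitude loop alone.

\begin{problem}\label{pb1}
Find a law $\omega(v,R)$ on $\Sp^2\times\SO$ such that, for every constant command $v\in\Sp^2$ and every $R(0)$, one has $v^\top b(t)>0$ for some $t\ge0$.
\end{problem}

The second problem asks for an exponential certificate, as in \cite[Corollary 1]{source}. We require it only for large errors, but at all attitudes.

\begin{problem}\label{pb2}
Let $p_r$ be constant and $w=0$. Find a law $f(x,R)$, $\omega(x,R)$, a $C^1$ function $V(x,R)$ and positive constants $c_1,c_2,\alpha,r$ such that, for all $R$ and all $\|x\|\ge r$,
\begin{equation}\label{cert}
V\ge c_1\|x\|^2,\qquad \|V_x\|\le c_2\|x\|,\qquad V_x\,x>0,\qquad \dot V\le-\alpha V .
\end{equation}
\end{problem}

The first three conditions hold, for instance, for $V=x^\top P(R)x+V_0(R)$, with $P$ positive definite and $P,V_0$ of class $C^1$.

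\begin{remark}\label{rem:smooth}
The constraints \eqref{adm} are convex, so laws can be blended by symmetric cutoff functions. Moreover, every law is a limit, uniformly on compact sets, of smooth laws with $f>0$ and $\|\omega_\perp\|<W$. To see this, smooth it by a partition of unity, average over the powers of $S$, add a small constant to $f$, and slightly shrink $\omega_\perp$.
\end{remark}

\section{Main Result}\label{sec:3}
Define
\[
\gamma_n=\frac{n}{\sqrt{2n+1}},\qquad \rho_n=\frac{\pi}{2}\,\frac{\sqrt{2n+1}}{n+1}<\frac{\pi}{2}.
\]
We show that each problem is solvable exactly when
\begin{equation}\label{C}
W>\gamma_n|\Omega|,\qquad\text{and}\qquad \Omega\ne0\ \text{ if }\ n\ge2 . \tag{C}
\end{equation}
We first prove that, if \eqref{C} fails, some motion keeps the thrust axis in a spherical cap. We then address the control design.

Represent $R^\top$ by a unit quaternion $q$, and let right multiplication by the third imaginary unit play the role of $i$. Then $q=(z_1,z_2)\in\Sp^3\subset\mathbb{C}^2$, the map $q\mapsto b$ is the Hopf map, and
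\begin{equation}\label{quat}
\omega_z=2\langle\dot q,iq\rangle,\qquad \|\omega\|=2\|\dot q\|,\qquad h:=\zeta^\top b=|z_1|^2-|z_2|^2 .
\end{equation}
The $n$-symmetric attitude fields are the vector fields on the lens space $L_n$, the quotient of $\Sp^3$ by $q\mapsto e^{i\pi/n}q$. Conjugating $z_1$ and $z_2$ reverses $\omega_z$ and acts on $b$ by a reflection. Hence, in the proofs of Propositions~\ref{pr1} and~\ref{pr2}, we may assume $\Omega\ge0$.

\subsection{Confined Motions}
The constant $\gamma_n$ comes from a gap in the periods of closed motions. The next lemma is a form of the isoholonomic inequality \cite{montgomery,hornedal}, for which we give a direct proof.

\begin{lemma}\label{gap}
Let $\Omega>0$, and let $q:[0,T]\to\Sp^3$ be a $C^1$ curve with $q(T)=e^{i\pi/n}q(0)$, $\omega_z=\Omega$ and $\|\omega_\perp\|<\gamma_n\Omega$. Then
\[
T\ne T_n:=\frac{2\pi(2n+1)}{n(n+1)\Omega}.
\]
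\end{lemma}
\begin{proof}
Expand $q(t)=\sum_k q_ke^{i\pi kt/T}$ over $k\in\frac1n+2\Z$, and let $\nu=\Omega T/(2\pi)$. Parseval's identity and \eqref{quat} give
\[
\sum_k\|q_k\|^2=1,\qquad \sum_kk\|q_k\|^2=\nu,\qquad \sum_kk^2\|q_k\|^2<(1+\gamma_n^2)\nu^2 .
\]
Every index satisfies $(k-\frac1n)(k-\frac1n-2)\ge0$. Summing with weights $\|q_k\|^2$, we get
\[
0<\frac{(n+1)^2}{2n+1}\nu^2-\frac{2(n+1)}{n}\nu+\frac{2n+1}{n^2}
=\frac{(n+1)^2}{2n+1}\Big(\nu-\frac{2n+1}{n(n+1)}\Big)^2 . \qedhere
\]
\end{proof}

We use the following properties of the Fuller index (\cite{fuller}; see also \cite[Section 2]{savelyev}). Let $Y_s$, $s\in[0,1]$, be a smooth family of nonvanishing vector fields on a manifold. Let $\Pi$ be the set of triples $(z,T,s)$, with $T>0$, such that the orbit of $Y_s$ from $z$ returns to $z$ at time $T$. If $\mathcal C\subset\Pi$ is compact and open in $\Pi$, then its slices $\mathcal C_s$ have an index that does not depend on $s$. An empty slice has index zero. If a slice consists of finitely many hyperbolic orbits, each traversed once, its index is the sum of $\operatorname{sign}\det(I-P)$ over their linearized return maps $P$.

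\begin{proposition}\label{pr1}
Suppose that \eqref{C} fails. Consider a smooth system
\[
\dot y=F(y,R),\qquad \dot R=-[\omega(y,R)]_\times R,\qquad y\in\R^m,
\]
where $F$ is symmetric and $\omega$ is a law with $\|\omega_\perp\|<W$. Let $V$ be a symmetric $C^1$ function and $\bar V$ a constant such that $N=\{V\le\bar V\}$ is compact, $V(0,\cdot)<\bar V$, and
\begin{equation}\label{trap}
\dot V<0,\qquad V_y\,y>0\qquad\text{on }\{V=\bar V\}.
\end{equation}
Then there are a periodic or constant solution and a unit vector $u$ such that $u^\top b(t)>\cos\rho_n$ for all $t$.
\end{proposition}
\begin{proof}
We work on $\R^m\times L_n$ and denote the vector field by $Y$.

\emph{Case $\Omega>0$.} Here $W\le\gamma_n\Omega$. Let $Y_0$ be the field given by
\[
\dot y=-Ky,\qquad \dot b=\tfrac W2(I-bb^\top)\zeta,\qquad \omega_z=\Omega .
\]
By the second inequality in \eqref{trap}, $Y_0$ satisfies the first one if $K>0$ is large. Hence so does every $Y_s=(1-s)Y_0+sY$. Thus $N$ is forward invariant, and no closed orbit of $Y_s$ meets $\{V=\bar V\}$. All these fields have $\omega_z=\Omega$ and $\|\omega_\perp\|<\gamma_n\Omega$.

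Let $\mathcal C\subset\Pi$ consist of the orbits in $N$ with $T\le T_n$ whose lifts satisfy $q(T)=e^{i\pi/n}q(0)$. The last condition is open and closed in $\Pi$. It also bounds $T$ away from zero, because $\|\dot q\|$ is bounded. Therefore $\mathcal C$ is compact. It is open in $\Pi$, since its orbits avoid $\{V=\bar V\}$ and have $T<T_n$ by Lemma~\ref{gap}.

The closed orbits of $Y_0$ have $y=0$, $b=\pm\zeta$ and $q(t)=e^{i\Omega t/2}q(0)$. Since $\frac1n<\frac{\Omega T_n}{2\pi}<\frac1n+2$, the slice $\mathcal C_0$ consists of these two orbits, each traversed once in $L_n$, with $T=2\pi/(n\Omega)$. Their multipliers are $e^{-KT}$, repeated $m$ times, and $e^{\mp WT/2}$, repeated twice. Each orbit contributes $+1$. The index is thus $2$, and $\mathcal C_1$ is nonempty.

Along an orbit in $\mathcal C_1$, the closed curve $b(t)$ has length $4\rho<\gamma_n\Omega T_n=4\rho_n$. Following \cite{horn}, choose points $b_1,b_2$ that split it into two arcs of equal length, and let $\theta\le2\rho<\pi$ be the angle between them. The angles $\theta_1,\theta_2$ from any $b(t)$ to $b_1,b_2$ satisfy $\theta_1+\theta_2\le2\rho$ and $|\theta_1-\theta_2|\le\theta$. Hence
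\[
(b_1+b_2)^\top b(t)=2\cos\tfrac{\theta_1+\theta_2}{2}\cos\tfrac{\theta_1-\theta_2}{2}\ge2\cos\rho\cos\tfrac\theta2=\|b_1+b_2\|\cos\rho .
\]
The claim follows with $u=(b_1+b_2)/\|b_1+b_2\|$.

\emph{Case $\Omega=0$.} Here $n\ge2$, and $Y=(F,\dot b)$ is a section of the bundle $\R^m\oplus b^*T\Sp^2$. By \eqref{trap}, each ray from $y=0$ crosses $\{V=\bar V\}$ exactly once, so $N$ is a trivial disk bundle over $L_n$. On $\partial N$, the linear homotopy from $Y$ to $(-y,0)$ has no zero, because $V$ decreases along both fields. The Euler class relative to this boundary section is therefore, up to sign, the Thom class of $N$ times $b^*e(T\Sp^2)$.

If $Y$ had no zero in $N$, this class would vanish, and the Thom isomorphism would give $b^*e(T\Sp^2)=0$. However, $b:L_n\to\Sp^2$ is a circle bundle with Euler number $\pm2n$. By the Gysin sequence \cite{milnor}, the kernel of $b^*$ in $H^2(\Sp^2;\Z)=\Z$ is $2n\Z$, which does not contain $e(T\Sp^2)=2$. Hence $Y$ has an equilibrium, and we take $u$ to be its thrust axis.
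\end{proof}

\subsection{Control Design}
Call a subset of $\Sp^2$ \emph{surrounding} if it lies in no closed hemisphere. Equivalently, the origin is interior to its convex hull, so the property survives small perturbations of a curve. We seek an attitude flow in which the thrust axis traces a surrounding set from every initial condition. The following lemma, proved in Appendix~\ref{appA}, bends great circles into surrounding curves.

\begin{lemma}\label{bend}
Take finitely many disjoint closed caps in $\Sp^2$, of angular radii less than $\pi/2$. There is a smooth flow $\Psi_\tau$ on $\Sp^3$, covering a flow $\psi_\tau$ on $\Sp^2$, with the following properties.
\begin{enumerate}
\item[(i)] $\Psi_\tau$ commutes with all maps $q\mapsto e^{i\theta}q$, preserves the value of $\omega_z$ on tangent vectors, and is the identity wherever $b$ is outside the caps.
\item[(ii)] If $0<\tau<\pi$ and a great circle $\Gamma$ meets the interior of a cap, then $\psi_\tau(\Gamma)$ is surrounding.
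\end{enumerate}
\end{lemma}

\begin{proposition}\label{pr2}
If \eqref{C} holds, there is a smooth law $\omega^\circ(R)$ under which $\{b(t):t\ge0\}$ is surrounding for every $R(0)$.
\end{proposition}
\begin{proof}
\emph{Case $\Omega=0$.} Here $n=1$. Apply Lemma~\ref{bend} to the three caps of radius $40^\circ$ centered at the coordinate vectors. Every great circle passes within $\arcsin(1/\sqrt3)<36^\circ$ of one of the centers. The field $\omega\equiv[1\;0\;0]^\top$ moves $b$ around great circles. Its push-forward by $\Psi_1$ therefore has $\omega_z=0$ and moves $b$ around surrounding curves. Multiplying it by a small positive constant makes it admissible.

\emph{Case $\Omega>0$.} For a tangent vector with $\omega_z>0$, call $\|\omega_\perp\|/\omega_z$ its \emph{slope}. It suffices to find a field on $L_n$ with $\omega_z>0$, slope at most $W/\Omega$, and surrounding axis trajectories, since we can then multiply it by $\Omega/\omega_z$.

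For a smooth function $\sigma(h)$ with $|\sigma|\le1$, consider
\begin{equation}\label{X0}
X_0(q)=\big(\,i(n+1-n\sigma)z_1,\;\; i(n+1+n\sigma)z_2\,\big).
\end{equation}
This field preserves $h$. By \eqref{quat}, it has $\omega_z=2(n+1-n\sigma h)>0$ and $\|\omega_\perp\|=2n|\sigma|\sqrt{1-h^2}$. Its slope is at most
\begin{equation}\label{slope}
\frac{n\sqrt{1-h^2}}{n+1-n|h|}\le\gamma_n ,
\end{equation}
because $(n+1-n|h|)^2-(2n+1)(1-h^2)=(n-(n+1)|h|)^2$. Equality in \eqref{slope} requires $|h|=n/(n+1)\ge1/2$. On the band $|h|\le1/4$, the slope is thus at most some $\gamma'<\gamma_n$ that does not depend on $\sigma$.

Apply Lemma~\ref{bend} to a single cap centered on the equator and contained in this band. Fix $\tau\in(0,\pi)$ so small that the differential of $\Psi_\tau$ sends vectors of slope at most $\gamma'$ to vectors of slope at most $\gamma_n$. Then $(\Psi_\tau)_*X_0$ has slope at most $\gamma_n$ everywhere, for every $\sigma$. The image of the equator under $\psi_\tau$ is surrounding. Fix $\delta\in(0,1/8)$ so small that the images of the parallels $h=\pm2\delta$ are also surrounding. Then choose $\sigma$ with $\sigma(h)=\operatorname{sign}h$ for $|h|\ge\delta$.

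Next, we construct a first integral $H$ of $X_0$ that is critical only over these two parallels. On $\{h>\delta\}$ we have $X_0=(iz_1,\,i(2n+1)z_2)$. The function
\[
\xi=z_2/z_1^{2n+1}
\]
is constant along $X_0$ and invariant under $q\mapsto e^{i\pi/n}q$. Every orbit in $\{h>\delta\}$ crosses the slice where $z_1$ is real and positive at exactly one point, and $\xi$ maps this slice diffeomorphically onto an open disk. Thus $\xi$ is a submersion whose fibers are the orbits. Since $|\xi|^2=4^n(1-h)/(1+h)^{2n+1}$, we can write $h=\tilde h(\xi)$, where $\tilde h$ is smooth and has $0$ as its only critical point.

Choose $\xi_0$ with $\tilde h(\xi_0)=2\delta$, and a compactly supported diffeomorphism $\Theta$ of the disk with $\Theta(\xi_0)=0$. Set $H=\tilde h(\Theta(\xi))$ on $\{h>\delta\}$. Proceed in the same way on $\{h<-\delta\}$, using $z_1/z_2^{2n+1}$ and the level $-2\delta$. Set $H=h$ elsewhere. Then $H$ is smooth, symmetric and constant along $X_0$. Its critical set consists of two closed orbits of $X_0$. They project onto the entire parallels $h=\pm2\delta$, because $\arg(z_2/z_1)$ varies along them at rate $\pm2n$.

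Let $X=X_0+\epsilon\nabla H$, with the gradient taken in the round metric. For small $\epsilon>0$, the field $(\Psi_\tau)_*X$ has $\omega_z>0$ and slope at most $W/\Omega$, since $\gamma_n<W/\Omega$. Along $X$ we have $\dot H=\epsilon\|\nabla H\|^2$. By the invariance principle, the limit set of every orbit of $X$ is one of the two closed orbits. Therefore, under $(\Psi_\tau)_*X$, the axis accumulates on the whole of a surrounding curve, and it cannot remain in a closed hemisphere.
\end{proof}

To pass from trajectories to Lyapunov functions, we use a standard averaging construction \cite{malisoff}. Let $0\le c<1$. Suppose that, under a smooth law $\omega(v,R)$, every solution meets the set $\{v^\top b>-c\}$, for every constant $v\in\Sp^2$. Denoting the flow by $\phi^v_t$, define
\begin{equation}\label{Qdef}
\ell(v,R)=(v^\top b+c)_+^2,\qquad Q(v,R)=\int_0^T\Big(1-\frac tT\Big)\,\ell(v,\phi_t^v(R))\,dt .
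\end{equation}
By compactness, there are $T\ge1$ and $\mu\in(0,1]$ such that the mean of $\ell$ over $[0,T]$ is at least $\mu$ along every solution. The function $Q$ is symmetric and $C^1$. Integration by parts shows that its derivative $Q'$ along the flow, at fixed $v$, equals this mean minus $\ell$. Hence
\begin{equation}\label{Qdot}
Q'\ge\mu\|v\|^2-\ell .
\end{equation}
If $c=0$ and the law does not depend on $v$, then \eqref{Qdef} and \eqref{Qdot} extend to all $v\in\R^3$ by homogeneity.

We can now settle Problem~\ref{pb1}.

\begin{theorem}\label{th1}
Problem~\ref{pb1} is solvable if and only if \eqref{C} holds. If \eqref{C} fails, then every law $\omega(v,R)$ has a command $v$ and an initial attitude for which the angle between $b(t)$ and $v$ is at least $\pi-\rho_n$ for all $t\ge0$.
\end{theorem}
\begin{proof}
If \eqref{C} holds, $\omega^\circ$ is a solution. Since $\pi-\rho_n>\pi/2$, it remains to prove the last statement.

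Let \eqref{C} fail, set $c=\cos\rho_n$, and suppose that some law makes every solution meet $\{v^\top b>-c\}$. By compactness, this happens within a uniform time and with a uniform margin. By Gronwall's inequality, it persists under uniformly small changes of the law. In view of Remark~\ref{rem:smooth}, we may assume that the law is smooth, with $\|\omega_\perp\|<W$. Define $Q$ and $\mu$ as above, and let $\chi(v,b)$ be a smooth positive function within $\mu/4$ of $(v^\top b+c)_+$.

For $y\in\R^3\setminus\{0\}$, put $v=-y/\|y\|$. Let $\theta(y)\in[0,1]$ be smooth, zero near $y=0$ and equal to one for $\|y\|\ge1$. Consider the auxiliary system and function
\[
\dot y=\theta\chi\,(b+cv)+(1-\theta)b,\qquad \omega=\theta\,\omega(v,R)+(1-\theta)\Omega\zeta,\qquad V=\theta\,\big(\|y\|-Q(v,R)\big).
\]
For $\|y\|>1$, we have $V_y\,y=\|y\|$ and $\frac{d}{dt}\|y\|=-\chi\,(v^\top b+c)\le-\ell+\mu/2$. Since $\dot v=O(1/\|y\|)$, inequality \eqref{Qdot} gives
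\[
\dot V\le-\mu/2+O(1/\|y\|).
\]
Proposition~\ref{pr1} thus applies for large $\bar V$. It yields a periodic or constant solution with $u^\top b>c$. Along it, $u^\top(b+cv)>0$ and $u^\top b>0$, so $u^\top y$ is strictly increasing. This is a contradiction.
\end{proof}

The same threshold applies to position control.

\begin{theorem}\label{th2}
Problem~\ref{pb2} is solvable if and only if \eqref{C} holds. In that case, it is solved by a smooth law with the following additional properties.
\begin{enumerate}
\item[(i)] For constant $p_r$ and $w=0$, the hover set $\mathcal A=\{x=0,\ b=\zeta\}$ is locally exponentially stable and attracts almost every initial state.
\item[(ii)] There are $a,C>0$ such that, for every $C^2$ reference, every bounded measurable $w$ and every initial state,
\begin{equation}\label{iss}
\|x(t)\|\le C\Big(e^{-at/2}\|x(0)\|+1+\sup_{[0,t]}\|w-\ddot p_r\|\Big),\qquad t\ge0 .
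\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Necessity.} Suppose that \eqref{C} fails and Problem~\ref{pb2} has a solution. Averaging $V$ over the powers of $S$ preserves \eqref{cert}, so we may take $V$ symmetric. Remove the gravity term from \eqref{model}, so that $\dot x_2=fb$. Along the resulting system,
\[
\dot V\le-\alpha c_1\|x\|^2+c_2g\|x\|<0
\]
for large $\|x\|$. Hence \eqref{trap} holds with $y=x$ and large $\bar V$. By Remark~\ref{rem:smooth}, it still holds for some smooth law with $f>0$ and $\|\omega_\perp\|<W$. Proposition~\ref{pr1} then gives a periodic or constant solution with $u^\top\dot x_2=f\,u^\top b>0$, which is impossible.

\emph{Sufficiency.} Apply \eqref{Qdef} to $\omega^\circ$, with $c=0$. Set
\[
\kappa=\frac{\mu}{2T},\qquad a=\frac{\kappa\mu}{12},\qquad y=-ax_1,\qquad v=y-x_2,
\]
and consider the smooth law
\begin{equation}\label{claw}
f=\kappa\log\big(1+e^{v^\top b}\big),\qquad \omega=\omega^\circ(R).
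\end{equation}
Since $|f-\kappa(v^\top b)_+|\le1$, the closed loop satisfies
\begin{equation}\label{cl}
\dot y=a(v-y),\qquad \dot v=-\kappa(v^\top b)_+\,b+a(v-y)+\Delta,
\end{equation}
where $\|\Delta\|\le1+g+\|w-\ddot p_r\|$. Define
\[
U=\|v\|^2-2\kappa Q(v,R),\qquad V=U+\|y\|^2 .
\]
From $0\le Q\le T\|v\|^2/2$ and $\|Q_v\|\le T\|v\|$, we get $\|v\|^2/2\le U\le\|v\|^2$ and $\|U_v\|\le3\|v\|$. Thus $V$ is $C^1$, positive for $x\ne0$, and positively homogeneous of degree two in $x$. The first three conditions in \eqref{cert} follow.

By \eqref{Qdot}, the attitude motion and the first term of $\dot v$ together contribute to $\dot U$ at most
\[
-2\kappa\ell-2\kappa(\mu\|v\|^2-\ell)+2\kappa^2T\|v\|^2=-12a\|v\|^2 .
\]
Adding the other terms in \eqref{cl}, we obtain
\begin{equation}\label{Vdot}
\dot V\le-9a\|v\|^2+5a\|v\|\|y\|-2a\|y\|^2+3\|v\|\|\Delta\|\le-aV+\frac{9}{4a}\|\Delta\|^2 .
\end{equation}
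The last step uses $5\|v\|\|y\|\le\frac{25}{4}\|v\|^2+\|y\|^2$ and $3\|v\|\|\Delta\|\le a\|v\|^2+\frac{9}{4a}\|\Delta\|^2$.

Appendix~\ref{appB} modifies \eqref{claw} on a compact set so that (i) holds. After any such modification, \eqref{Vdot} gives $\dot V\le-aV+C'(1+\|w-\ddot p_r\|^2)$ everywhere, for some constant $C'$. This implies \eqref{iss}, and also the last condition in \eqref{cert} with $\alpha=a/2$.
\end{proof}

\begin{corollary}\label{cor1}
Whatever the values of $\Omega$ and $W$, no law that ignores the heading solves Problem~\ref{pb1} or Problem~\ref{pb2}. With full heading feedback, both problems are solvable at zero yaw rate, for every $W>0$.
\end{corollary}
\begin{proof}
A law that ignores the heading is $n$-symmetric for every $n$. Condition \eqref{C} fails for large $n$, because either $\Omega=0$ or $\gamma_n|\Omega|\to\infty$. It holds for $n=1$ and $\Omega=0$.
\end{proof}

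\begin{remark}
For $n=1$, Propositions~\ref{pr1} and~\ref{pr2} give the quantitative Seifert theorem announced above (take $F=-y$ and $V=\|y\|^2$, and rescale time). Consider a smooth nonvanishing vector field on $\SO$ whose angular velocity everywhere makes an angle smaller than $30^\circ$ with the body axis $\zeta$. It has a closed orbit along which that axis stays in an open hemisphere. The statement is false if $30^\circ$ is replaced by any larger angle.
\end{remark}

\section{Examples and Discussion}\label{sec:4}
The table lists the threshold for several symmetries. Its last row gives the pointing error that some motion maintains forever when \eqref{C} fails.
\begin{center}
\begin{tabular}{l|ccccc}
$n$ & $1$ & $2$ & $4$ & $6$ & $\to\infty$\\ \hline
critical ratio $W/|\Omega|$ & $1/\sqrt3$ & $2/\sqrt5$ & $4/3$ & $6/\sqrt{13}$ & $\to\infty$\\
error at least & $102^\circ$ & $112^\circ$ & $126^\circ$ & $133^\circ$ & $\to180^\circ$
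\end{tabular}
\end{center}
For example, let $W=10$ rad/s. With full heading feedback, both problems are solvable exactly for $|\Omega|<10\sqrt3\approx17.3$ rad/s. A controller that treats the four arms alike needs $0<|\Omega|<7.5$ rad/s: the vehicle must spin, but not too fast.

The threshold does not reflect a loss of controllability. At any yaw rate, an open-loop input aligns $b$ with $v$ within time $\pi/W$. The obstruction concerns Lipschitz, static, time-invariant feedback, and we claim none for hybrid or time-varying controllers. Theorem~\ref{th1} covers all laws in this class. The necessity part of Theorem~\ref{th2} covers those that admit a certificate \eqref{cert}, and we do not know whether the condition $V_x\,x>0$ can be dropped.

The design serves to show that the threshold is attained, and it has not been tuned or simulated. For large errors, it tumbles the vehicle and applies thrust mainly when the axis points the right way. The residual term in \eqref{iss} is not claimed to be small, and exact convergence is proved only for constant references.

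\section{Conclusion}\label{sec:5}
The heading does not enter the translational dynamics of a quadrotor. Nevertheless, a Lipschitz static controller must read it in order to produce useful thrust from every attitude. We have found the exact relation among the constant yaw rate, the tilt rate limit and the symmetry of the heading information under which this is possible. Under the same condition, almost global stability of hover is compatible with position bounds that are uniform over all attitudes. The corresponding thresholds for torque inputs and for time-varying yaw rates remain open.

\appendix
\section{Proof of Lemma~\ref{bend}}\label{appA}
In each cap, let $\psi_\tau$ rotate $b$ about the center by the angle $\tau\beta(b)$. Here $\beta$ is smooth, vanishes outside the caps, takes values in $(0,1]$ in their interiors, and depends in each cap only on the distance from the center. This is the Hamiltonian flow of a function $G$ that vanishes outside the caps, so it preserves area.

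We lift it as in prequantization \cite{kostant}. The form $\vartheta=2\langle dq,iq\rangle$ measures $\omega_z$, and $d\vartheta$ is, up to sign, the pull-back of the area form of $\Sp^2$. Lift the generator of $\psi_\tau$ to $\ker\vartheta$ and add $\pm G\,iq/2$. By Cartan's formula, one choice of sign gives a field that preserves $\vartheta$. Its flow satisfies (i).

For (ii), suppose that $\psi_\tau(\Gamma)$ lies in a closed hemisphere. Both components of its complement have area $2\pi$. One of them contains the opposite open hemisphere and hence coincides with it. Thus $\psi_\tau(\Gamma)$ is a great circle. The disjoint closed caps cannot cover the connected set $\Gamma$, since no single cap does. An arc of $\Gamma$ is therefore fixed, and $\psi_\tau(\Gamma)=\Gamma$.

Now consider a cap whose interior meets $\Gamma$. Take the point of $\Gamma$ nearest to its center or, if the center lies on $\Gamma$, any other point of $\Gamma$ interior to the cap. A rotation about the center by an angle in $(0,\pi)$ moves this point off $\Gamma$. This is a contradiction.\hfill$\square$

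\section{Almost Global Stabilization of Hover}\label{appB}
We use Rantzer's density criterion and its convexity in the pair formed by the density and the flux \cite{rantzer}. Let $p_r$ be constant and $w=0$. We work on $\R^6\times L_n$ and identify a law with its closed-loop field.

\emph{Local law.} In the variables $(x,b)$, with inputs $(f,\dot b)$, the linearization at hover consists of one double and two triple integrators. A linear feedback in local coordinates therefore stabilizes $\mathcal A$ exponentially, and it is admissible near $\mathcal A$. Blend it with \eqref{claw} to obtain a smooth law $Y_0$ that equals \eqref{claw} outside a compact set. Let $\mathcal B$ be the open basin of $\mathcal A$ under $Y_0$. Let $B$ be an open, forward invariant neighborhood of $\mathcal A$ with compact closure $\bar B\subset\mathcal B$. By \eqref{Vdot}, there is a sublevel set $\mathcal K\supset\bar B$ of $V$ outside which $\dot V\le-aV/2$ along $Y_0$.

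\emph{Reachability.} Every state can be steered to $\mathcal A$ by admissible, piecewise smooth inputs. First rotate $b$ to $\zeta$. Then let $x_1$ follow the quintic polynomial that joins the current position and velocity to zero in time $\tau$, with zero acceleration at both ends. Its acceleration is $O(1/\tau)$ and its jerk is $O(1/\tau^2)$. For large $\tau$, the relation $fb=\ddot x_1+g\zeta$ thus gives $f>0$ and $\|\dot b\|\le W$.

\emph{Schedules.} Call \emph{schedule} a time-dependent admissible field on a finite time interval that is smooth in the state, piecewise smooth in time, and equal to $Y_0$ on $B$ and outside a compact set. Every point of $\mathcal K$ is steered into $B$ by a schedule. For a point of $\mathcal B$, use $Y_0$. Otherwise, follow the above maneuver until it has entered $\mathcal B$ but has not yet touched $\bar B$, and then use $Y_0$. During the maneuver, blend its inputs with $Y_0$ by a cutoff supported in a small moving neighborhood of the state, disjoint from $\bar B$.

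A schedule that works for one point also works for nearby points. Hence finitely many schedules suffice for $\mathcal K$, and they all equal $Y_0$ outside some compact set $\mathcal K'\supset\mathcal K$. Let $N$ be a sublevel set of $V$ whose interior contains $\mathcal K'$. Since $Y_0$ brings every point of $N$ to $\mathcal K$, every point of $N$ has a neighborhood that is steered into $B$ by a schedule equal to $Y_0$ outside $\mathcal K'$.

\emph{Superposition.} Cover $N$ by finitely many such neighborhoods, with schedules $Y^j_t$, $0\le t\le\tau_j$, where $\tau_j>0$. Choose smooth densities $\varrho^j_0\ge0$, compactly supported in them, whose sum is positive on $N$. Let $\varrho^j_t$ be their transports, so that $\partial_t\varrho^j_t+\operatorname{div}(\varrho^j_tY^j_t)=0$. On $N$, define
\[
\varrho=\sum_j\int_0^{\tau_j}\varrho^j_t\,dt>0,\qquad Y=\frac1\varrho\sum_j\int_0^{\tau_j}\varrho^j_t\,Y^j_t\,dt .
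\]
The field $Y$ is smooth, and it is admissible by convexity. It equals $Y_0$ on $B$ and on $N\setminus\mathcal K'$, so it extends by $Y_0$ to a smooth law. Under this law, $N$ is forward invariant and is reached by every solution. Since each $\varrho^j_{\tau_j}$ is supported in $B$,
\[
\operatorname{div}(\varrho Y)=\sum_j\big(\varrho^j_0-\varrho^j_{\tau_j}\big)>0\qquad\text{on }N\setminus B .
\]

Let $\phi_t$ be the flow of $Y$, and let $E$ be the compact set of points of $N$ that never enter $B$. Then $\phi_t(E)\subset E$ for $t\ge0$, and Liouville's formula gives
\[
0\ge\int_{\phi_1(E)}\varrho-\int_E\varrho=\int_0^1\!\!\int_{\phi_t(E)}\operatorname{div}(\varrho Y)\,dt .
\]
Hence $E$ has measure zero. So does $\bigcup_{k\in\mathbb N}\phi_k^{-1}(E)$, which contains every state not attracted to $\mathcal A$. This proves Theorem~\ref{th2}(i).\hfill$\square$

\end{document}
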